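# The Collapse of the Iterated Uncovered Set in Large Tournaments

Claude

*Autonomous unpublished manuscript*

## Abstract

The uncovered set and its iterated version select all alternatives in exactly the same tournaments, so known thresholds for this event cannot tell them apart. We ask how far the iteration goes once it starts. If edges are oriented independently with probabilities in $[p,1-p]$, where $p=\sqrt{c\log n/n}$ for a constant $c>1/2$, then with high probability only $o(\sqrt n)$ of the $n$ alternatives are excluded. For every $c<1/2$, some choice of probabilities leaves only a bounded number. The Condorcet random model, with upset probability $p\in\omega(1/n)$ and $p\le 1/2$, has a different sharp threshold, $p^*=(\pi^2\log n/(12n^2))^{1/3}$. Above it, the iterated uncovered set contains a fraction $1-(p^*/p)^{3/2}+o(1)$ of the alternatives. When $p\le(1-\varepsilon)p^*$, its size is $2m+1$ with probability tending to $m/(m+1)!$, and with high probability it coincides with the minimal covering set and the bipartisan set.

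## 1 Introduction

When alternatives are compared in pairs, as in a league or under majority voting, the outcomes form a tournament, and a tournament solution names its winners. One of the most studied solutions is the *uncovered set* (Miller, 1980). It discards an alternative if another one dominates both it and everything that it dominates. Discarding alternatives can make further alternatives covered, and repeating the procedure until nothing changes yields the *iterated uncovered set*.

Saile and Suksompong (2018) studied both solutions in random tournaments whose edges are oriented independently with probabilities in $[p,1-p]$. They proved that the uncovered set is likely to contain all $n$ alternatives if $p\ge C\sqrt{\log n/n}$ with $C>\sqrt2$. They also proved that this fails for $p\le0.6\sqrt{\log n/n}$ in the *Condorcet random model*, where the alternatives are ranked and each comparison goes against the ranking with probability $p$. Both statements carry over to the iterated uncovered set, since the iteration removes something exactly when its first round does.

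These results concern only whether the iteration starts. A single round does little: most alternatives remain uncovered until $p$ falls to order $\log n/n$ (Manurangsi and Suksompong, 2021). However, removing the weakest alternatives exposes the next weakest, and one could imagine this continuing until almost nothing is left. How far does the elimination actually go?

We answer this question for both models. In Section 3, we show that the worst case over all edge probabilities has an abrupt transition at $p=\sqrt{\log n/(2n)}$. A constant factor above this value, only $o(\sqrt n)$ alternatives are excluded. A constant factor below it, all but a bounded number can be.

In Section 4, we show that the Condorcet random model resists much longer. The elimination stops after about $\pi\sqrt{\log(1/p)/(8p^3)}$ deletions in the critical range, which places the threshold for collapse at

$$p^*=\left(\frac{\pi^2\log n}{12n^2}\right)^{1/3}.$$

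We determine the surviving fraction for all $p\in\omega(1/n)$, and the limiting distribution of the size below the threshold. For example, at $p=n^{-3/4}$ most alternatives are uncovered, yet the iterated uncovered set has three alternatives with probability about $1/2$, five with probability about $1/3$, and seven with probability about $1/8$.

### 1.1 Related Work

In uniformly random tournaments, the top cycle (Moon and Moser, 1962), the uncovered set and the Banks set (Fey, 2008), and the minimal covering set (Scott and Fey, 2012) are likely to contain every alternative. The bipartisan set contains about half of them (Fisher and Reeves, 1995). Łuczak et al. (1996) found the threshold for the top cycle in the Condorcet random model, and Kim et al. (2017) allowed the probabilities to vary between edges. Closest to our work are the two papers discussed above. We are not aware of an earlier estimate of the size of the iterated uncovered set for $p$ between the orders $\log n/n$ and $\sqrt{\log n/n}$.

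Iterated elimination has also been analyzed in other random structures. Alon et al. (2021) considered strictly dominated actions in random games, and Boissonnat et al. (2023) determined how many vertices survive the deletion of dominated vertices in sparse random clique complexes.

## 2 Preliminaries

A tournament $T$ has alternatives $A=[n]=\{1,\dots,n\}$, and we write $x\to y$ if $x$ dominates $y$. Intervals consist of integers. We say that $y$ *reaches $x$ through $S$* if $y\to x$, or $y\to z\to x$ for some $z\in S$. For distinct $x,y\in S$, we say that $x$ *covers $y$ in $S$* if $y$ does not reach $x$ through $S$. Covering is transitive, and it persists in every subset of $S$ that contains $x$ and $y$.

The set $UC(S)$ consists of the alternatives that are not covered in $S$. Applying $UC$ until the set stabilizes gives $UC^\infty(S)$, and we write $UC^\infty(T)=UC^\infty(A)$. A *deletion* removes one alternative that is covered in the current set.

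The next lemma lets us choose the order of deletions. Arguments of this kind are standard; compare Marx and Swinkels (1997) and Barmak and Minian (2012).

**Lemma 1.**

(a) *Deletions do not change the iterated uncovered set.*

(b) *Let $S'\subseteq S$. If a sequence of deletions from $S$ uses only coverers in $S'$ and ends in a subset of $S'$, then $UC^\infty(S)=UC^\infty(S')$.*

(c) *If every member of $Z$ reaches every other alternative of $A$ through $Z$, then $Z\subseteq UC^\infty(T)$.*

*Proof.* If distinct $y,y'$ are covered in $S$, then $y'$ is covered in $S\setminus\{y\}$, by transitivity. Hence any two first deletions can be continued to the same set. By induction on $|S|$, all maximal sequences of deletions end in the same set. Each covered alternative has an uncovered coverer, so a round of $UC$ is a sequence of deletions. This proves (a).

For (b), start from $S'$ and skip the deletions outside $S'$. The remaining deletions are valid and lead to the same set. For (c), no member of $Z$ can be the first member of $Z$ to be deleted. ∎

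We consider two models.

- **Generalized random model.** For each pair, $i\to j$ with probability $p_{i,j}=1-p_{j,i}$, independently of the other pairs. We put $p_{i,i}=0$.
- **Condorcet random model.** This is the special case $p_{j,i}=p\le1/2$ for all $j>i$. If $j>i$ and $j\to i$, we say that $j$ *upsets* $i$.

An event holds *with high probability* if its probability tends to $1$ as $n\to\infty$. Logarithms are natural, and asymptotic estimates are uniform over the indices involved. Besides the inequalities of Markov and Chebyshev, we use two standard tools.

**Lemma 2 (Chernoff bound).** *If $X$ is a sum of independent indicators with $\mathbb E X\le\mu$, then for $x>0$,*
$$\Pr[X\ge\mu+x]\le e^{-x^2/(2\mu+x)}\qquad\text{and}\qquad\Pr[X\ge x]\le(e\mu/x)^x.$$

**Lemma 3 (Doob; Azuma–Hoeffding).** *If $0=M_0,\dots,M_k$ is a martingale, then $\Pr[\max_i|M_i|\ge x]\le\mathbb E M_k^2/x^2$. If moreover $|M_i-M_{i-1}|\le c_i$ for all $i$, then $\Pr[|M_k|\ge x]\le2\exp(-x^2/(2\sum_i c_i^2))$.*

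## 3 Generalized Random Model

This section locates the point below which some admissible choice of probabilities makes the iterated uncovered set collapse. We first show that the elimination dies out above $\sqrt{\log n/(2n)}$ (Theorem 1), and then that the constant cannot be improved (Theorem 2).

**Theorem 1.** *Let $1/2<c<1$ be a constant and $p=\sqrt{c\log n/n}$. Suppose that $T$ is drawn from the generalized random model with $p_{i,j}\in[p,1-p]$ for all $i\ne j$. Then with high probability, $|UC^\infty(T)|\ge n-n^{1-c}\log^2n$.*

The theorem also applies to larger $p$, since the range of probabilities then only narrows.

*Proof.* Let $u=(\log n)/p$. Fix distinct $j,x$ and a set $S$ such that
$$\sum_{l\in S}p_{j,l}\ge4u\qquad\text{or}\qquad\sum_{l\in S}p_{l,x}\ge4u.\tag{1}$$
The probability that there is no path $j\to l\to x$ with $l\in S$ is then at most $e^{-p(4u-1)}\le n^{-3}$. This allows a union bound over all pairs.

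Let $Y$ consist of the alternatives with expected outdegree at most $10u$. Let $Y'\supseteq Y$ consist of those with expected outdegree or expected indegree at most $30u$. Among any $m$ alternatives, each of these two expected degrees averages at least $(m-1)/2$ (see Manurangsi and Suksompong, 2021, Lemma 2.3). Thus $|Y|\le21u$ and $|Y'|\le121u$.

Let $Y_0$ be the set of $j\in Y$ such that, for some $x\in Y'\setminus\{j\}$, there is no path $j\to l\to x$ with $l\notin Y'$. Then
$$\mathbb E|Y_0|\le|Y||Y'|(1-p^2)^{n-|Y'|}=O(n^{1-c}\log n).$$
With high probability, therefore, $|Y_0|\le n^{1-c}\log^2n\le u$.

We verify the condition of Lemma 1(c) for $Z=A\setminus Y_0$. Let $j\in Z$ and $x\ne j$.

- If $j\notin Y'$ or $x\notin Y'$, then (1) holds with $S=A\setminus Y$.
- If $j\in Y\setminus Y_0$ and $x\in Y'$, the definition of $Y_0$ gives the required path.
- If $j\in Y'\setminus Y$ and $x\in Y'$, then either $\sum_{l\notin Y}p_{j,l}\ge5u$ or $\sum_{l\in Y}p_{j,l}\ge5u$. In the first case, take $S=A\setminus Y$. In the second, condition on $Y_0$ and take $S=Y\setminus Y_0$. This is legitimate because $Y_0$ is independent of the edges inside $Y'$. ∎

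**Theorem 2.** *Let $0<c<1/2$ be a constant and $p=\sqrt{c\log n/n}$. There are a constant $K=K(c)$ and probabilities $p_{i,j}\in\{p,1-p\}$ such that, with high probability, $|UC^\infty(T)|\le K$.*

*Proof.* Choose $\gamma\in(c,1/2)$ and an integer $d$ with $(d+1)(1/2-\gamma)>1$. By a theorem of Erdős (1963), there is a finite tournament $Q$ in which every set of at most $d$ vertices has a common dominator. Let $K$ be its order.

Partition $H=[K\lceil n^\gamma\rceil]$ into equal parts $H_q$, one for each vertex $q$ of $Q$. Orient the edges between different parts according to $Q$, and all other edges of $A$ from the smaller to the larger index. To obtain $T$, reverse each edge independently with probability $p$.

For $j\notin H$, let $R_j=\{i<j:j\to i\}$. With high probability, every such $j$ satisfies $|R_j|\le(1+o(1))np$ and $|R_j\cap H|\le d$. The latter holds because $n(p|H|)^{d+1}\to0$.

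Given such a set $R_j$, choose $q$ that dominates the labels of all parts meeting $R_j$. Each $x\in H_q$ dominates $j$. It also dominates all of $R_j$ with probability $(1-p)^{|R_j|}\ge n^{-c-o(1)}$, independently for different $x$. Hence $j$ is covered in $[j]$, except with probability at most $\exp(-n^{\gamma-c-o(1)})$. We may therefore delete $n,n-1,\dots,|H|+1$ in turn.

Since $p|H|\to0$, with high probability the reversed edges inside $H$ form a forest and avoid the first member of each part. As long as any other member of $H$ remains, one of these other members has no outgoing reversed edge in the current set. It is covered by the first member of its part. We can thus delete all but $K$ alternatives. ∎

## 4 Condorcet Random Model

We now turn to the Condorcet random model, where the collapse occurs at the much smaller probability $p^*=(\pi^2\log n/(12n^2))^{1/3}$. Theorem 3 gives the surviving fraction, and Theorem 4 describes what is left below the threshold.

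**Theorem 3.** *Suppose that $T$ is drawn from the Condorcet random model with $p\in\omega(1/n)$. Then with high probability,*
$$\frac{|UC^\infty(T)|}{n}=\max\left\{0,\ 1-\left(\frac{p^*}{p}\right)^{3/2}\right\}+o(1).$$

**Theorem 4.** *Let $\varepsilon>0$ be a constant. Suppose that $T$ is drawn from the Condorcet random model with $p\in\omega(1/n)$ and $p\le(1-\varepsilon)p^*$. Then for every fixed integer $m\ge1$,*
$$\Pr\big[|UC^\infty(T)|=2m+1\big]\longrightarrow\frac{m}{(m+1)!}.$$

These limits sum to $1$. The following notation is used in the rest of the paper:
$$L=\tfrac12\log(1/p),\qquad\kappa=\frac1{\sqrt{pL}},\qquad\nu=\sqrt{\frac L{p^3}},\qquad\tau=\frac\pi2\nu,$$
$$\phi(a)=\nu\arctan(a/\kappa),\qquad\rho(a)=(1+a^2/\kappa^2)^{-1/2}.$$
Note that $p^2\kappa\nu=1$. Differentiating, and comparing a sum with an integral, we obtain as $p\to0$
$$\phi'(a)=\frac Lp\,\rho(a)^2,\qquad p^2\sum_{b=1}^{a}\big(\phi(a)-\phi(b)\big)=-\log\rho(a)+o(1).\tag{2}$$
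Let $r(j)$ be the smallest alternative that $j$ upsets, with $r(j)=\infty$ if there is none. Put $A_k=[k]\cup\{j:r(j)\le k\}$.

We first describe the mechanism informally. Examine the alternatives from weakest to strongest, deleting those that are covered and keeping the rest. Let $a$ be the strongest alternative that no kept alternative upsets. It covers nearly every newly examined $j$ with $r(j)>a$. If $r(j)=a$, then $j$ can usually be covered by a strong alternative $y$ that also upsets $a$. This protects $a$ until some $j$ upsets both $a$ and another member of $[y]$, which takes about $1/(p^2y)$ steps.

Suppose that a fraction $\rho$ of the strong alternatives are not upset by any kept one. The relevant $y$ range from about $p^{-1/2}$ to $p^{-1}$, so each index $a$ accounts on average for $\rho^2\sum_y p/(p^2y)\approx\rho^2L/p$ steps. Meanwhile, every index that has lost its protection makes $\rho$ decay at rate $p^2$. These are the two relations in (2), with $\phi(a)$ the time at which $a$ loses its protection. Since $\phi(a)\to\tau$, the supply of coverers runs out after about $\tau$ steps.

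The next two lemmas make this precise. Their proofs are in the appendix.

**Lemma 4.** *Fix $\varepsilon\in(0,1)$, and suppose that $np\to\infty$ and $n=O(\nu)$. There is $k=\Theta(\kappa)$ such that, with high probability:*

(a) *at least $\min\{n,(1-\varepsilon)\tau\}-O(1/p)$ alternatives lie outside $UC^\infty(T)$;*

(b) *if $n\le(1-\varepsilon)\tau$, then $UC^\infty(T)=UC^\infty(A_k)$.*

**Lemma 5.** *Fix $\varepsilon>0$, and suppose that $0<p\le n^{-1/3}$ and $n\ge(1+\varepsilon)\tau$. Then with high probability, at most $(1+\varepsilon)\tau$ alternatives lie outside $UC^\infty(T)$.*

*Proof of Theorem 3.* Passing to subsequences, assume that $p/p^*\to\gamma\in[0,\infty]$. By the choice of $p^*$, and because $\tau$ decreases with $p$, we have $\tau/n\to\gamma^{-3/2}$. We must show that the excluded fraction tends to $\min\{1,\gamma^{-3/2}\}$.

The lower bound is trivial if $\gamma=\infty$. Otherwise it follows from Lemma 4(a), since $1/p=o(n)$ and $\varepsilon$ is arbitrary. The upper bound is trivial if $\gamma\le1$. Otherwise it follows from Lemma 5 when $p\le n^{-1/3}$, and from Theorem 1 when $p>n^{-1/3}$. ∎

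Below the threshold, the first pass reduces the problem to $A_k$. We now show that a second wave of deletions removes all but a bounded number of its members.

*Proof of Theorem 4.* For large $n$, the ratio $n/\tau$ is at most a constant less than $1$. By Lemma 4(b), it suffices to study $UC^\infty(A_k)$ with $k=\Theta(\kappa)$. We have $np^2\to0$, $kp\to0$ and $nkp^2=O(1)$.

Fix an even integer $N$. For $a\le N$, let $C_a$ be the set of alternatives that upset $a$, and let $x_a=\min C_a$ and $C=\bigcup_{a\le N}C_a$. With high probability, the sets $C_a$ are nonempty, have size at most $2np$, and are disjoint from each other and from $[k]$.

The variables $px_1,\dots,px_N$ converge in distribution to independent exponential variables of mean $1$. It follows that the size of $C^*=C\cap[\max_ax_a]$ is bounded in probability. Since $p|C|=O(np^2)\to0$, with high probability no member of $C$ upsets a member of $C^*$. We assume all of these properties.

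Let $S\supseteq A_N$ and $S'=S\setminus A_N$. Say that an index $a<N$ *fits* $S$ if the following hold:

- $x_a<x_{a+1}$;
- no member of $C_a\cup C_{a+1}$ upsets a member of $S'\cap[x_{a+1}]$;
- no member of $S'$ upsets $x_a$ or $x_{a+1}$.

If $a$ fits $S$, we can make the following deletions in $S$.

1. For $b\in\{a,a+1\}$, the alternative $x_b$ covers each other $j\in C_b$. Indeed, all dominators of $x_b$ in $S$ precede $x_b$. The only member of $S\cap[x_b]$ that $j$ dominates is $b$, and $x_b\to b$.
2. Now the dominators of $a$ lie in $[a-1]\cup\{x_a\}$, so $a$ covers $x_{a+1}$.
3. Now nobody upsets $a+1$, so it covers every remaining alternative outside $A_a\cup\{a+1\}$.

By Lemma 1(b), we then have $UC^\infty(S)=UC^\infty(A_N)$.

First take $S=A_k$. Expose the edges that meet $[N]$, and then those between $[k]$ and $A\setminus C$. This determines $S'$ without exposing any edge between $C$ and $S'$. By Lemma 2, with high probability $|S'|=O(1/p)$ and $S'$ has at most $3k$ members up to $1/p$.

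An odd index $a$ with $x_a<x_{a+1}\le1/p$ now fits with probability at least $(1-p)^{12npk+2|S'|}$, which is bounded away from zero. These events are independent for different odd $a$. The events $x_a<x_{a+1}\le1/p$ are also independent for odd $a$, and have a positive limiting probability. Hence
$$\Pr[UC^\infty(A_k)\ne UC^\infty(A_N)]\le(1-\eta)^{N/2}+o(1)$$
for some $\eta>0$ that does not depend on $N$.

Next take $S=A_N$, and let $m$ be the first index with $x_m<x_{m+1}$. Such an index exists with probability $1-1/N!-o(1)$, and it fits because $S'$ is empty. Make the three deletion steps for $m$. Then, as in step 1, reduce $C_b$ to $x_b$ for each $b<m$. What remains is
$$1<2<\dots<m+1<x_m<\dots<x_1,$$
in which the only upsets are $x_b\to b$. Call this tournament $Q_m$.

If $X$ denotes the members of $Q_m$ other than $1$ and $x_1$, then $1\to X\to x_1\to1$. Moreover, $X$ is a copy of $Q_{m-1}$, where $Q_0$ is a single alternative. By induction, nothing in $Q_m$ is covered, so $|UC^\infty(A_N)|=2m+1$.

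Finally, for $i<N$, the probability that $m=i$ tends to $1/i!-1/(i+1)!=i/(i+1)!$. Letting $N\to\infty$ completes the proof. ∎

The proof also identifies two finer solutions. The *bipartisan set* $BP$ is the support of the unique optimal strategy of the symmetric zero-sum game defined by the tournament (Laffond et al., 1993). The *minimal covering set* $MC$ (Dutta, 1988) satisfies $BP\subseteq MC\subseteq UC^\infty$ (see Laslier, 1997).

**Corollary 1.** *Under the assumptions of Theorem 4, with high probability $BP(T)=MC(T)=UC^\infty(T)$.*

*Proof.* The optimal strategy of $T$ is supported on $UC^\infty(T)$, so it is also optimal in that subtournament. With high probability, this subtournament is some $Q_m$. The optimal strategy of $Q_m$ gives weight $1/3$ to each of $1$, $x_1$ and $X$, and is defined recursively inside $X$. It therefore has full support. ∎

## 5 Conclusion

Although the uncovered set and the iterated uncovered set begin to exclude alternatives at the same moment, they differ greatly in how many they exclude. The point at which the iterated uncovered set collapses also depends on the arrangement of the edge probabilities. It is $\sqrt{\log n/(2n)}$ in the worst case, but of order $(\log n)^{1/3}n^{-2/3}$ in the Condorcet random model.

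Several questions remain. For $p\sim p^*$, we know only that $o(n)$ alternatives survive, and it would be interesting to describe the critical window. Our proofs choose the order of deletions freely, so they do not determine the number of simultaneous rounds. Finally, the constant $K$ in our proof of Theorem 2 grows as $c$ approaches $1/2$, and we do not know whether this is necessary.

## A Appendix

Under the assumptions of either lemma, $p\to0$ and $\log n=\Theta(L)$. Events of probability $e^{-\omega(L)}$ can therefore be discarded simultaneously for polynomially many indices. We write $v_t=n+1-t$ for the alternative examined at time $t$, and put $\Delta=\lceil L^{-1/4}\nu\rceil$. All other parameters are chosen separately in the two proofs.

### A.1 Proof of Lemma 4

Let $\delta=\varepsilon/2$, and choose a constant $M$ with $\arctan M\ge(1-\delta)\pi/2$. Put
$$k=\lceil M\kappa\rceil,\quad D=\lceil L^3\rceil,\quad w=\lfloor L^{-5}/p\rfloor,\quad\lambda=\lfloor\nu/L^2\rfloor,\quad s(a)=\lfloor(1-\delta)\phi(a)\rfloor.$$
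Let $G=[L^5p^{-1/2},w]$, so that $\sum_{y\in G}1/y=(1-o(1))L$. A *time* is an integer in $[n-w]$. Note that $\rho$ is bounded away from zero on $[k]$.

We use the following objects.

- $V_x$ is the set of alternatives that upset some $l>k$ which itself upsets $x$.
- For $y\in G$, the set $B_y$ consists of $V_y$ and the alternatives that upset a member of $(k,y]$.
- For $a\le k$, the set $Z_a$ consists of the $v_t$ with $r(v_t)<a$ and $s(r(v_t))-2\Delta<t\le s(a)$.
- $\chi_a$ is the indicator that no member of $Z_a$ upsets $a$.
- $G_a$ is the set of $y\in G$ with $r(y)\ge a$ that no member of $Z_a$ upsets.

**Step 1: Typical properties.** With high probability, the following hold.

**(P1)** There is no upset inside $[k]$, and no member of $[w]$ upsets a member of $(k-D,k]$. There are no $j>w$, $y\in G$ and $a<a'\le\min\{a+D,k\}$ with $j\to y\to a$ and $j\to a'$.

**(P2)** $|A_k|=O(1/p)$, and each alternative lies in $V_b$ for at most $L^2$ indices $b\le k$.

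**(P3)** For distinct $b,b'\le k$ and every interval $I$ of length $\lambda$, both $|V_b\cap I|$ and $|V_b\cap V_{b'}|$ are $o(1/p)$.

**(P4)** For $y\in G$ and every interval $I$ with $|I|\ge1/p$, we have $|B_y\cap I|\le(1+o(1))py|I|$.

**(P5)** For $0\le b<a\le k$,
$$\sum_{y\in G_a}\frac1y\ge(1-o(1))\rho(a)L,\qquad\sum_{b<c\le a}\chi_c\rho(c)\ge(1-o(1))\sum_{b<c\le a}\rho(c)^2-L\sqrt{a-b}.$$

For (P1), the expected numbers of the three configurations are at most $pk^2$, $pwD$ and $nwkDp^3=O(pwD)$. All tend to zero.

The first part of (P2) follows from Lemma 2. The upsets made by $j$ are independent of $A_k\cap[j-1]$. Hence, by Lemma 2 again, each alternative upsets at most $L$ members of $A_k$. Applying this twice gives the second part.

For (P3) and (P4), Lemma 2 shows that each alternative has $O(p\nu)$ upsetters and that any two have at most $L$ in common. Given the upsetters of $x$, the events $j\in V_x$ are independent over $j$, each with probability $O(p^2\nu)$. Given the upsetters of $b$ and $b'$, the events $j\in V_b\cap V_{b'}$ are independent, each with probability $O(p^4\nu^2+pL)=O(pL)$. The means in (P3) are thus $O(1/(pL))$ and $O(pL\nu)$, and Lemma 2 applies. For (P4), note in addition that $p^2\nu=o(py)$, that alternatives upset a member of $(k,y]$ independently with probability at most $py$, and that $py|I|\ge p^{-1/2}$.

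For (P5), equation (2) gives
$$p\,\mathbb E|Z_a|\le p^2\sum_{b<a}\big(s(a)-s(b)+2\Delta\big)\le-\log\rho(a)+o(1).$$
By Lemma 2, with high probability $(1-p)^{|Z_a|}\ge(1-o(1))\rho(a)$ for all $a$.

Now expose the edges in increasing order of their smaller endpoint. Those with smaller endpoint below $a$ determine $Z_a$. Given these edges, the members of $\{a\}\cup G$ independently avoid being upset by $Z_a$, each with probability $(1-p)^{|Z_a|}$. Lemma 3 gives the second inequality of (P5). It also gives the first, because $\sum_{y\in G}y^{-2}\le p^{1/2}$ and the sum of $1/y$ over $y\in G\cap A_k$ has expectation $O(kpL)=o(1)$.

**Step 2: Choosing the coverers.** We recursively define *leaders* in $[k]$ and integers $0=f_0\le f_1\le\dots\le f_k$.

Let $E_a$ be the set of $v_t$ with $t\le f_{a-1}$ such that $v_t\in V_b$ for every leader $b<a$ with $f_b\ge t$. The index $a$ is a leader if $\chi_a=1$ and no $j\in E_a$ has $r(j)=a$.

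The *guardian* of a leader $a$ is the smallest $y\in G_a$ that upsets $a$, if there is one. Given the guardian $y$, a time $t$ is a *break* if $r(v_t)=a$ and $v_t$ either lies in $B_y$ or upsets a member of $(a,k]$. Let $X_a$ be the largest integer $x\le\lambda$ such that $(f_{a-1},f_{a-1}+x]$ contains no break. If $a$ is not a leader or has no guardian, let $X_a=0$. Finally, put
$$f_a=\min\{f_{a-1}+X_a,\ s(a)\}.$$

We claim that, with high probability,
$$\text{any }D\text{ consecutive members of }[k]\text{ include more than }L^2\text{ leaders},\tag{3}$$
$$f_a\ge s(a)-\Delta\quad\text{for all }a\le k.\tag{4}$$

Let $\mathcal F_a$ be generated by the edges inside $(k,n]$ and by the list of all upsets made by alternatives $j$ with $r(j)\le a$. The construction is adapted to this filtration, and $E_a$, $G_a$, $\chi_a$ and the sets $B_y$ are $\mathcal F_{a-1}$-measurable. Given $\mathcal F_{a-1}$, each $j>k$ with $r(j)\ge a$ still upsets each member of $[a,k]$ independently with probability $p$. We do not condition on (P1)–(P5). We only use them to bound conditional expectations at outcomes where they hold.

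If $E_a$ is nonempty, let $b$ be the last leader before $a$. The members of $E_a$ with $t>f_{b-1}$ lie in $V_b$ and in an interval of length $\lambda$. Any others lie in $V_b\cap V_{b'}$, where $b'$ is the leader preceding $b$. By (P3), $p|E_a|=o(1)$.

By Lemma 3, among any $D$ consecutive indices, only $o(D)$ therefore violate the condition involving $E_a$. By (P5), $\Omega(D)$ of them have $\chi_a=1$. This proves (3).

Given $\mathcal F_{a-1}$, leadership, the guardian, and the breaks after $f_{a-1}$ depend on the upsets made by three disjoint sets of alternatives. Each $y\in G_a$ is the smallest upsetter of $a$ in $G_a$ with probability at least $p(1-p)^w=(1-o(1))p$. For a leader with guardian $y$ and for $1/p\le x\le\lambda$, (P4) shows that $X_a\ge x$ with conditional probability at least
$$(1-p)^{(1+o(1))pyx}(1-p^2k)^x=e^{-(1+o(1))p^2yx}.$$
Since $py\to0$ and $p^2y\lambda\to\infty$, these probabilities sum to $(1-o(1))/(p^2y)$. Using (P5), we obtain
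$$\mu_a:=\mathbb E[X_a\mid\mathcal F_{a-1}]\ge(1-o(1))\,\chi_a\rho(a)L/p.$$

Let $\theta=L^{-1/2}/\lambda$. As $0\le X_a\le\lambda$, we have $\mathbb E[e^{-\theta X_a}\mid\mathcal F_{a-1}]\le\exp(-\theta(1-L^{-1/2})\mu_a)$. Apply Markov's inequality to the resulting exponential supermartingale. For each $b<a$, except with probability $e^{-\theta\Delta/2}=e^{-\Omega(L^{5/4})}$,
$$\sum_{b<c\le a}X_c\ge(1-L^{-1/2})\sum_{b<c\le a}\mu_c-\Delta/2.$$
By (P5) and (2), the right side is at least
$$(1-o(1))(\phi(a)-\phi(b))-\Delta/2-o(\Delta)\ge s(a)-s(b)-\Delta.$$
Since $f_a=\min_{0\le b\le a}\big(s(b)+\sum_{b<c\le a}X_c\big)$, this proves (4).

**Step 3: Deleting.** For a time $t\le f_{k-D}$, let $\ell(t)$ be the smallest $a$ with $f_a\ge t$. This index is a leader with a guardian. Go through these times in order, and delete $v_t$ if

1. $r(v_t)>\ell(t)+D$, or
2. $r(v_t)$ is a leader and $r(v_t)\ge\ell(t)$.

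Otherwise keep $v_t$. We check that each deleted alternative is covered.

A kept $v_{t'}$ has $r(v_{t'})\le\ell(t')+D\le k$. By (4) and $DL/p=o(\Delta)$, it also has $t'>f_{\ell(t')-1}\ge s(r(v_{t'}))-2\Delta$. Together with rule 2, this gives the following.

> If $b\ge\ell(t)$ is a leader, then every kept $v_{t'}$ with $t'\le t$ and $r(v_{t'})\le b$ belongs to $Z_b$. (5)

In particular, no alternative kept so far upsets such a leader $b$. If moreover $b<r(v_t)$ and $v_t\notin V_b$, then $b$ covers $v_t$, because there are no upsets inside $[k]$. Under rule 1, such a leader exists by (3) and (P2). Under rule 2 with $r(v_t)>\ell(t)$, one exists because $v_t\notin E_{r(v_t)}$.

It remains to consider $r(v_t)=\ell(t)=a$. Let $y$ be the guardian of $a$. Since $t$ is not a break, $v_t\notin V_y$, and $a$ is the only member of $[y]$ that $v_t$ dominates. Also $y\to a$. No kept alternative $j$ upsets $y$: if $r(j)\le a$, this follows from (5) and $y\in G_a$, and if $a<r(j)\le a+D$, it follows from (P1). Hence $y$ covers $v_t$.

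By (4), $f_{k-D}\ge((1-\delta)^2-o(1))\tau\ge(1-\varepsilon)\tau$. All kept alternatives lie in $A_k$, and $w+|A_k|=O(1/p)$. This proves (a).

If $n\le(1-\varepsilon)\tau$, we have examined every alternative outside $[w]$. Take a leader $b\in(k-D,k]$. By (5) and (P1), no remaining alternative upsets $b$, so $b$ covers every remaining alternative outside $A_k$. All the coverers that we used belong to $A_k$, and Lemma 1(b) yields (b). ∎

### A.2 Proof of Lemma 5

Let $\delta=\varepsilon/5$, and put
$$H=\big[\lceil L^2/p\rceil\big],\quad w=\lfloor L^{-1/2}/p\rfloor,\quad k_1=\lfloor L^{1/5}\kappa\rfloor,\quad k=\lfloor L^3\kappa\rfloor.$$
Let $t_1=\lceil(1+3\delta)\tau\rceil$, $t_2=\lceil(1+4\delta)\tau\rceil$ and $P=[n-t_2]$. Then $H\subseteq P$ for large $n$. We will extend $P$ to a set satisfying Lemma 1(c).

Call a pair in $[w]$ *blocked* if some member of $H$ upsets both of its members. Call $b$ a *partner* of $x\le w$ if $b<x$, the pair $\{b,x\}$ is not blocked, and no member of $[w]$ upsets $b$.

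By Lemma 2 and $p\kappa^2\to0$, with high probability the tournament on $H$ is *typical*, in the following sense:

- there is no upset among the alternatives up to $\kappa$;
- each alternative takes part in at most $2L^2$ upsets inside $H$;
- for each $K\le k$, at most $2L^{-1/2}K+L^2$ members of $[K]$ are upset from within $[w]$.

Fix a typical tournament on $H$. Each alternative lies in at most $4L^4$ blocked pairs. Hence, for $K\le k$, every $x\in(K,w]$ has at least
$$m(K)=\max\{0,\lceil(1-2L^{-1/2})K-5L^4\rceil\}$$
partners in $[K]$.

**Step 1: Accepting alternatives.** We examine $v_t$ for $t=w+1,\dots,t_2$, accepting some of them. A member of $[w]$ is *marked* once an accepted alternative upsets it. The first such alternative is its *witness*.

At time $t$, use a fixed rule to choose $w$ of the alternatives $v_1,\dots,v_{t-1}$, including all current witnesses. We say that $v_t$ *offers* a pair $b<x$ if it dominates all the chosen alternatives, and $b,x$ are exactly the members of $[w]$ that it upsets. We accept $v_t$ if it offers an unblocked pair $b<x$ and the following are already marked:

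- all members of $[b-1]$;
- all members of $(b,x)$ that upset $b$.

Each offer is determined by previously unexposed edges. The offers are thus independent, and at each time each pair is offered with probability
$$q=p^2(1-p)^{2w-2}=(1-o(1))p^2.$$
To define waiting times, we extend the sequence of offers beyond $t_2$ by independent copies.

Let $Z$ consist of $P$ and the accepted alternatives. An accepted $v_t$ with offer $b<x$ reaches every $z\in H$ through $Z$. Indeed, it dominates $b$ and $x$, and it reaches each previously marked $z$ through its witness. Every other $z\in H$ is dominated by $b$ or $x$.

**Step 2: With high probability, all of $[k]$ is marked by time $t_1$.** Define a nondecreasing schedule by
$$s(a)=\begin{cases}w+\lceil(1+\delta)\phi(a)\rceil&\text{if }a\le k_1,\\ \lceil(1+2\delta)\tau\rceil&\text{if }k_1<a\le k.\end{cases}$$
Let $K(t)$ be the number of $b\le k$ with $s(b)+\Delta<t$. Say that $x\in(K(t),w]$ is *struck* at time $t$ if the offer consists of $x$ and one of its $m(K(t))$ smallest partners.

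At each time at most one alternative is struck, and each eligible one is struck with probability $q\,m(K(t))$. The distribution of the strikes therefore does not depend on which typical tournament was fixed. In bounding events that involve only the strikes and the edges in $H$, we may thus take the two to be independent, with the edges in $H$ unconditioned.

For $a\le k$ and $a\le x\le w$, let $J_{a,x}$ indicate that $x$ is not struck up to time $s(a)$. Its mean is $\sigma_a=\prod_{t\le s(a)}(1-q\,m(K(t)))$. We have
$$\sum_{t\le s(a)}K(t)=\sum_{b\le a}\max\{0,s(a)-s(b)-\Delta\}.$$
Using (2) and $p^2k_1\Delta\to0$, we find
$$\sigma_a\le(1+o(1))\rho(a)\quad(a\le k_1),\qquad\sigma_a\le e^{-\Omega(L^{1/5})}\quad(a>k_1).$$

Define
$$Y_a=\frac{J_{a,a}}{p^2}\Bigg(\frac1w+\sum_{\max\{a,\kappa\}<y\le w}\frac{\mathbf 1[y\to a]\,J_{a,y}}{y}\Bigg).$$
Products of the indicators $J$ that concern disjoint sets of alternatives have nonpositive covariance. This is because strikes at one time are mutually exclusive and $1-\alpha-\beta\le(1-\alpha)(1-\beta)$. Hence
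$$\mathbb EY_a\le(1+o(1))(\sigma_aL^{1/2}+\sigma_a^2L)/p.$$
Since $\rho(a)\ge L^{-1/5}/2$ for $a\le k_1$, it follows that
$$\mathbb EY_a\le(1+o(1))\phi'(a)\quad(a\le k_1),\qquad\sum_{a>k_1}\mathbb EY_a=o(\Delta).\tag{6}$$

To bound variances, expand the $Y_a$ into terms indexed by $\{a\}$ or $\{a,y\}$.

- Terms with disjoint indices have nonpositive covariance.
- For distinct terms with overlapping indices, replace each $J$ by $1$, which makes the terms independent. The resulting means sum to $O(kL/p)$, and those involving a given alternative sum to $O(L^3/p)$. Such pairs contribute $O(kL^4/p^2)=o(p^{-3})$.
- The squares of the terms contribute $O\big(kL/p^2+p^{-3}\sum_a1/\max\{a,\kappa\}\big)=O(p^{-3}\log L)$.

Consequently, $\sum_a\mathbb EY_a^2$ and the variance of each partial sum of the $Y_a$ are
$$O(p^{-3}\log L)=O(\Delta^2L^{-1/2}\log L).\tag{7}$$

Split $[k]$ into $O(L^{1/4})$ intervals, on each of which the means $\mathbb EY_a$ sum to at most $\Delta/20$. Apply Chebyshev's inequality to the partial sums at their endpoints, with deviation $\Delta/20$. Since the $Y_a$ are nonnegative, with high probability every partial sum is within $\Delta/10$ of its mean.

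We now treat the indices as a queue. Put $f_0=0$ and
$$f_a=\max\{f_{a-1},s(a)\}+X_a,$$
where $X_a=0$ if $J_{a,a}=0$. Otherwise, let $y_a$ be the smallest upsetter $y\le w$ of $a$ with $J_{a,y}=1$, or $y_a=w$ if there is none. Then $X_a$ is the waiting time after $\max\{f_{a-1},s(a)\}$ for an offer of an unblocked pair $\{a,x\}$ with $x\le y_a$. Here $x<a$ is allowed.

Typicality gives $y_a>\kappa$, so there are $(1-o(1))y_a$ such pairs. Given the history at the start of the wait, $X_a$ is zero or geometric. Its conditional mean satisfies $\mu_a\le(1+o(1))Y_a$, and its conditional variance is at most $\mu_a^2$. By (7) and Lemma 3, with high probability all partial sums of $X_a-\mu_a$ have absolute value at most $\Delta/10$.

Combining these estimates with (6), we obtain for all $b\le a$
$$\sum_{c=b}^aX_c\le(1+o(1))\sum_{c=b}^a\mathbb EY_c+\Delta/2\le s(a)-s(b)+\Delta.$$
Therefore $f_a=\max_{1\le b\le a}\big(s(b)+\sum_{c=b}^aX_c\big)\le s(a)+\Delta\le t_1$.

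We show by induction that $[a]$ is marked by time $f_a$. A strike at a time $t\le s(a)$ uses a partner $b<a$ with $f_b\le s(b)+\Delta<t$. By the induction hypothesis and the definition of a partner, this offer is accepted. So every alternative struck by time $s(a)$ is marked by then.

If $a$ is not among these, consider the offer $\{a,x\}$ that ends its wait. By then, $[a-1]$ and all upsetters of $a$ below $y_a$ are marked. The offer is thus accepted, and it marks $a$. This completes Step 2.

**Step 3: The remaining paths.** Once $[k]$ is marked, every offer of the following two kinds is accepted: an unblocked pair inside $[k]$, or a member of $(k,w]$ together with a partner in $[k]$. There are $(1-o(1))kw$ such pairs, and each member of $[w]$ lies in at least $(1-o(1))k$ of them.

Fix distinct $j,x\in P$. For $t\in(t_1,t_2]$, consider the event that $v_t$ makes such an offer and $j\to v_t\to x$. The edges between $v_t$ and $P\setminus[w]$ are independent of all offers. The event therefore has probability at least $(1-o(1))kp^2$ if $x\le w$, and at least $(1-o(1))kwp^3$ otherwise.

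These events are independent over $t$. Hence none of them occurs with probability at most $\exp(-\Omega(\nu kwp^3))=\exp(-\Omega(L^{5/2}))$. With high probability, all members of $P$ thus reach one another through $Z$.

Finally, let $x\notin H$ and $j\ne x$. The events $j\to l\to x$ for $l\in H\setminus\{j\}$ are independent, each with probability at least $p(1-p)$. So $j$ reaches $x$ through $H$, except with probability $e^{-\Omega(L^2)}$.

Together with Step 1, this shows that with high probability every member of $Z$ reaches every other alternative through $Z$. By Lemma 1(c), $P\subseteq UC^\infty(T)$, so at most $t_2\le(1+\varepsilon)\tau$ alternatives are excluded. ∎
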